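\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumerate,url}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{asm}[thm]{Assumption}

\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathbin{\mathcal{U}}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bracket}[1]{\llbracket #1\rrbracket}

\title{A Short Proof of Measurability for Metric Temporal Logic\\
over Complete Probability Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of a theorem of Ikeda,
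Yamagata and Kihara: for a jointly measurable stochastic process on a complete
probability space, the truth value of every continuous-time Metric Temporal
Logic (MTL) formula is jointly measurable in the sample point and time. The
original proof quotes the measurable projection theorem from capacity theory.
We prove that theorem directly, by one $\sigma$-algebra argument and the removal
of countably many null sets. A single identity then handles the until operator
for all intervals at once.
\end{abstract}

\section{Introduction}

A system that evolves under noise is usually modeled by a stochastic process,
and its timing requirements are often written in \emph{Metric Temporal Logic
(MTL)}~\cite{Koy90}. One would like to speak of the probability that the process
meets such a requirement. For this, the sample points that satisfy the formula
must form a measurable set. In continuous time the axioms of a $\sigma$-algebra
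do not guarantee it, because the until operator quantifies over uncountably many
instants.

Ikeda, Yamagata and Kihara~\cite[Section~4]{IYK24} settled the question. They
showed that if the probability space is complete and the process is jointly
measurable, then the pairs $(\omega,t)$ at which an MTL formula holds form a
product-measurable set. No continuity of paths is needed, and the intervals and
the nesting of operators are arbitrary. Their proof imports the \emph{measurable
projection theorem}: over a complete probability space $\Omega$, the projection
to $\Omega$ of a product-measurable subset of $\Omega\times[0,\infty)$ is
measurable. That theorem is also a special case of theirs, so a self-contained
proof has to establish it.

In this paper, we prove their theorem under the same hypotheses, using only
elementary properties of $\sigma$-algebras and measures. Both parts of the
argument become simpler.

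For the projection theorem, we show that membership in a product-measurable set
passes to the limit along sequences that meet countably many stabilization
conditions. The proof is a direct check that the sets with this property form a
$\sigma$-algebra. A classical argument with measurable hulls then produces the
required sequences. We need no capacities, auxiliary compact spaces, closure
properties of the Souslin operation, or approximation from inside by sets with
compact sections.

For the until operator $\phi_1\U_I\phi_2$, let $\rho$ be the infimum of the times
$u\geq t$ at which $\phi_1$ fails. A witness for $\phi_2$ must occur either
strictly before $\rho$ or exactly at $\rho$. This gives one formula with two
terms, valid for every interval $I$.

Section~\ref{sec:related} compares the proof with earlier ones and identifies
the ideas that we borrow. Section~\ref{sec:prelim} fixes the setting, and
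Section~\ref{sec:proof} contains the whole proof. Section~\ref{sec:counter}
shows that completeness cannot be omitted.

\section{Related Works}\label{sec:related}

MTL is due to Koymans~\cite{Koy90}. Fu and Topcu~\cite{FT15} used satisfaction
probabilities of timed formulas in stochastic control. For the closely related
signal temporal logic, Lindemann, Matni and Pappas~\cite{LMP21} proved
measurability in discrete time, where all quantifiers range over countable sets.
Lindemann, Jiang, Matni and Pappas~\cite{LJMP22} also consider continuous time,
for bounded formulas and a variant of the until operator.

The closest work is~\cite{IYK24}, which contains the only proof of the full
theorem known to us. We keep its induction on formulas and its idea of comparing
two reaching times. There, the reaching time is shown to be right-continuous in
the starting time, and its joint measurability follows from the quoted
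projection theorem by dyadic approximation. The until operator is then split
into four cases when $I=[a,b]$ with $a>0$, and the other intervals are left as
similar. We build $I$ into the definition of the reaching time, and the
identities \eqref{eq:reach} and \eqref{eq:until} replace these steps.

The projection theorem is traditionally deduced from Choquet's capacitability
theorem~\cite{DM78}, and several authors have shortened that route.
Bass~\cite{Bas10} represents measurable sets as projections along auxiliary
compact spaces. Dellacherie~\cite{Del69} and Lowther~\cite{Low19} use a form of
capacitability for monotone classes. Theodorakopoulos~\cite{The23} uses Souslin
schemes, which are reindexed to handle unions and intersections and are then made
monotone. These proofs approximate the given set from inside by sets with compact
sections, using continuity of outer measure along increasing sequences. They also
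yield section theorems, which MTL does not require. Our
Lemmas~\ref{lem:test} and~\ref{lem:proj} bypass both these constructions and the
approximation.

The ideas behind those two lemmas are classical. Lemma~\ref{lem:test} is a
sequential relative of the fact that a Borel set becomes clopen in a finer Polish
topology~\cite[Section~13]{Kec95}, and of Frol\'{\i}k's complete sequences of
countable coverings~\cite{Fro63}. The removal of null sets from a tree of hulls
in Lemma~\ref{lem:proj} is the argument of Lusin--Sierpi\'nski and
Szpilrajn-Marczewski; see~\cite[Section~29]{Kec95}, or
\cite[Theorem~13.4]{Mel26} for a version for the Baire property that is close to
ours in form. Our contribution to this part is the formulation in
Definition~\ref{def:test}. It makes sense on an arbitrary sample space, it is
preserved by complements and countable unions with almost no work, and it is
exactly what the hull argument needs. No result cited in this section is used in
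Section~\ref{sec:proof}.

\section{Preliminaries}\label{sec:prelim}

We write $\N=\{0,1,2,\dots\}$ and put $\inf\emptyset=\infty$. The indicator
function of a set $A$ is $\1_A$, and ``eventually'' means ``for all sufficiently
large $n$''.

\subsection{Measurability and Probability}

Let $(\Omega,\F,\Prob)$ be a probability space. Members of $\F$ are called
\emph{events}. The space is \emph{complete} if all subsets of events of
probability zero are events. Put
\[
  Z:=\Omega\times[0,\infty),\qquad \M:=\F\otimes\B([0,\infty)),\qquad
  \pi(\omega,t):=\omega .
\]
The product $\sigma$-algebra $\M$ is not completed. It is generated by the sets
$F\times[0,\infty)$ with $F\in\F$ together with the sets $\Omega\times[0,c]$ with
$c\geq0$. In particular, a map into $(Z,\M)$ is measurable as soon as its two
coordinates are.

\subsection{Stochastic process}

Let $X=\{X_t\}_{t\geq0}$ be a process on $\Omega$ with values in a measurable
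space $(E,\mathcal{E})$. In~\cite{IYK24}, $E$ is a Polish space with its Borel
sets, but the topology plays no role.

\begin{asm}\label{asm}
The space $(\Omega,\F,\Prob)$ is complete, and $(\omega,t)\mapsto X_t(\omega)$ is
$\M/\mathcal{E}$-measurable.
\end{asm}

These are the hypotheses used in~\cite[Section~4]{IYK24}, where completeness
enters through the lemmas on reaching times.

\subsection{MTL and its semantics}

\begin{defi}[Syntax and semantics]
MTL formulas are generated by
\[
  \phi::=a\mid\lnot\phi\mid\phi_1\wedge\phi_2\mid\phi_1\U_I\phi_2 .
\]
Here $a$ is an atomic proposition, equipped with a set $B_a\in\mathcal{E}$, and
$I\subset[0,\infty)$ is any interval, possibly unbounded or a single point.
Writing $t+I:=\{t+s;\ s\in I\}$, we define
\begin{align*}
X(\omega),t\models a&\iff X_t(\omega)\in B_a,\\
X(\omega),t\models\lnot\phi&\iff X(\omega),t\not\models\phi,\\
X(\omega),t\models\phi_1\wedge\phi_2&\iff
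  X(\omega),t\models\phi_1\text{ and }X(\omega),t\models\phi_2,\\
X(\omega),t\models\phi_1\U_I\phi_2&\iff
  \text{there is }u\in t+I\text{ with }X(\omega),u\models\phi_2\\
  &\hspace{3.2em}\text{and }X(\omega),s\models\phi_1\text{ for all }s\in[t,u).
\end{align*}
The satisfaction sets of $\phi$ are
\[
  \bracket{\phi}:=\{(\omega,t)\in Z;\ X(\omega),t\models\phi\},\qquad
  \bracket{\phi}(t):=\{\omega\in\Omega;\ X(\omega),t\models\phi\}.
\]
\end{defi}

\section{Proof of Measurability}\label{sec:proof}

We treat projections first, then reaching times, and finally the until operator.

To show that a given $\omega$ lies in $\pi(A)$, we must find a time $t$ with
$(\omega,t)\in A$. We will obtain it as the limit of times $t_n$, where
$(\omega_n,t_n)\in A$ and $\omega_n$ agrees with $\omega$ on more and more
events. The next definition lists conditions under which membership in $A$
should survive this limit.

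\begin{defi}[Test]\label{def:test}
A \emph{test} is a nonempty countable family of pairs $(f,F)$, where
$f:Z\to\N$ is a function and $F$ is an event. A sequence $z_n=(\omega_n,t_n)$ in
$Z$ \emph{approaches} $z=(\omega,t)\in Z$ under the test if $t_n\to t$ and, for
each pair $(f,F)$ of the test,
\begin{enumerate}[(i)]
  \item $f(z_n)$ is eventually constant, and
  \item $\1_F(\omega_n)=\1_F(\omega)$ eventually.
\end{enumerate}
The test \emph{decides} a set $A\subset Z$ if, whenever $z_n$ approaches $z$, we
have $\1_A(z_n)=\1_A(z)$ eventually.
\end{defi}

The constant in (i) is not required to be $f(z)$. This will allow us to arrange
(i) and (ii) before we know the limit time $t$.

\begin{lem}\label{lem:test}
Every $A\in\M$ is decided by some test.
\end{lem}

\begin{proof}
We check that the sets decided by some test include the generators of $\M$ and
form a $\sigma$-algebra.

The set $F\times[0,\infty)$ is decided by the single pair $(0,F)$. The set
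$\Omega\times[0,c]$ is decided by $(f,\Omega)$, where $f(\omega,t):=0$ for
$t\leq c$ and $f(\omega,t):=\lceil 1/(t-c)\rceil$ for $t>c$. Indeed, if $f(z_n)$
is eventually $0$, then $t_n\leq c$ eventually, and so $t\leq c$. If it is
eventually $k\geq1$, then $t_n\geq c+1/k$ eventually, and so $t>c$.

A test that decides a set also decides its complement. Now let
$A=\bigcup_{i\geq1}A_i$, where each $A_i$ is decided by a test. Take the union of
these tests and add the pair $(f,\Omega)$, where $f(z)$ is the least $i$ with
$z\in A_i$, and $f(z):=0$ for $z\notin A$. The enlarged test still decides every
$A_i$. Let $z_n$ approach $z$ under it. If $f(z_n)$ is eventually $i\geq1$, then
$z_n\in A_i\subset A$ eventually, and hence $z\in A_i\subset A$. If $f(z_n)$ is
eventually $0$, then $z_n$ eventually lies in no $A_i$, and hence $z$ lies in no
$A_i$. Thus the test decides $A$.
\end{proof}

\begin{lem}[Measurable projection]\label{lem:proj}
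If $(\Omega,\F,\Prob)$ is complete and $A\in\M$, then $\pi(A)\in\F$.
\end{lem}

\begin{proof}
List a test that decides $A$ as $(f_j,F_j)_{j\geq1}$, with repetitions allowed,
and put
\[
  g_j(\omega,t):=\bigl(f_j(\omega,t),\ \1_{F_j}(\omega),\ \lfloor 2^jt\rfloor\bigr)
  \in\N^3 .
\]
For each finite word $w=w_1\cdots w_n$ over the countable alphabet $\N^3$, let
\[
  A_w:=\{z\in A;\ g_j(z)=w_j\text{ for }j=1,\dots,n\}.
\]
Then $A_\emptyset=A$ for the empty word, and $A_w=\bigcup_{v\in\N^3}A_{wv}$.

Among the events containing $\pi(A_w)$, choose one of least probability and call
it $H_w$. (The intersection of a minimizing sequence is such an event.) If
$A_w=\emptyset$, take $H_w=\emptyset$. For each $j\leq n$, one of $F_j$ and
$\Omega\setminus F_j$ contains $\pi(A_w)$. Intersecting $H_w$ with these events,
we may assume that
\begin{equation}\label{eq:const}
  \1_{F_1},\dots,\1_{F_n}\text{ are constant on }H_w .
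\end{equation}
The event $H_w\cap\bigcup_vH_{wv}$ also contains $\pi(A_w)$, so by minimality it
has the same probability as $H_w$. Since there are countably many words,
\[
  N:=\bigcup_w\Bigl(H_w\setminus\bigcup_{v\in\N^3}H_{wv}\Bigr)
\]
is an event of probability zero.

Let $\omega\in H_\emptyset\setminus N$. Whenever $\omega\in H_w$, there is a
letter $v$ with $\omega\in H_{wv}$. Hence there are words $w(n)$ of length $n$,
each extending the previous one, with $\omega\in H_{w(n)}$ for all $n$. In
particular $A_{w(n)}\neq\emptyset$, and we pick
$z_n=(\omega_n,t_n)\in A_{w(n)}$. For $n\geq j\geq 1$, both $z_n$ and $z_j$ lie
in $A_{w(j)}$, and both $\omega_n$ and $\omega$ lie in $H_{w(j)}$. The definition
of $g_j$ and \eqref{eq:const} therefore give
\[
  |t_n-t_j|<2^{-j},\qquad f_j(z_n)=f_j(z_j),\qquad
  \1_{F_j}(\omega_n)=\1_{F_j}(\omega).
\]
So $t_n$ converges to some $t\in[0,\infty)$, and $z_n$ approaches $(\omega,t)$.
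As every $z_n$ is in $A$ and the test decides $A$, we get $(\omega,t)\in A$.

We have shown that $H_\emptyset\setminus N\subset\pi(A)\subset H_\emptyset$. By
completeness, $\pi(A)$ is an event.
\end{proof}

Next we define a reaching time that looks only at the window $t+I$.

\begin{defi}[Reaching time]
For $B\subset Z$ and an interval $I\subset[0,\infty)$, let
\[
  \tau_{B,I}(\omega,t):=\inf\{u\in t+I;\ (\omega,u)\in B\}\in[0,\infty].
\]
\end{defi}

\begin{lem}\label{lem:reach}
If $(\Omega,\F,\Prob)$ is complete and $B\in\M$, then $\tau_{B,I}$ is
$\M$-measurable for every interval $I\subset[0,\infty)$.
\end{lem}

\begin{proof}
Fix $c\in(0,\infty)$. We have $\tau_{B,I}(\omega,t)<c$ exactly when
$(\omega,u)\in B$ for some $u\in t+I$ with $u<c$. Such a $u$ is either an
endpoint of $t+I$, or lies in an interval $[p,q]\subset t+I$ with rational
$p<q<c$. Therefore
\begin{equation}\label{eq:reach}
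\begin{split}
  \{\tau_{B,I}<c\}={}&\bigcup_{e}\ \{(\omega,t);\ t+e<c,\ (\omega,t+e)\in B\}\\
  &\cup\bigcup_{p,q}\ \pi\bigl(B\cap(\Omega\times[p,q])\bigr)
     \times\{t\geq0;\ [p,q]\subset t+I\},
\end{split}
\end{equation}
where $e$ runs over the (at most two) endpoints of $I$ that belong to $I$, and
$p,q$ run over the rationals with $0\leq p<q<c$. The sets in the first line are
in $\M$ because $(\omega,t)\mapsto(\omega,t+e)$ is measurable. In the second
line, the first factor is an event by Lemma~\ref{lem:proj}, and the second factor
is an interval. Hence $\{\tau_{B,I}<c\}\in\M$.
\end{proof}

\begin{lem}\label{lem:until}
If $(\Omega,\F,\Prob)$ is complete and $\bracket{\phi_1},\bracket{\phi_2}\in\M$,
then $\bracket{\phi_1\U_I\phi_2}\in\M$ for every interval $I\subset[0,\infty)$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:reach}, the functions
\[
  \rho:=\tau_{Z\setminus\bracket{\phi_1},\,[0,\infty)}
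  \qquad\text{and}\qquad
  \sigma:=\tau_{\bracket{\phi_2},\,I}
\]
are $\M$-measurable. For $u\geq t$, the formula $\phi_1$ holds throughout $[t,u)$
if and only if $u\leq\rho(\omega,t)$. Thus $\phi_1\U_I\phi_2$ holds at
$(\omega,t)$ if and only if $\phi_2$ holds at some $u\in t+I$ with
$u\leq\rho(\omega,t)$. There is such a $u$ with $u<\rho(\omega,t)$ precisely when
$\sigma(\omega,t)<\rho(\omega,t)$, and the only other candidate is
$u=\rho(\omega,t)$. Hence
\begin{equation}\label{eq:until}
  \bracket{\phi_1\U_I\phi_2}=\{\sigma<\rho\}\ \cup\
  \bigl\{(\omega,t);\ \rho(\omega,t)-t\in I,\
         (\omega,\rho(\omega,t))\in\bracket{\phi_2}\bigr\}.
\end{equation}
The first set is $\bigcup_{q\in\Q}\{\sigma<q<\rho\}\in\M$. The condition
$\rho(\omega,t)-t\in I$ defines a set in $\M$ on which $\rho$ is finite. On that
set, $(\omega,t)\mapsto(\omega,\rho(\omega,t))$ is a measurable map into $Z$, and
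the second set in \eqref{eq:until} is the preimage of $\bracket{\phi_2}$ under
it.
\end{proof}

\begin{thm}[Ikeda--Yamagata--Kihara]\label{thm:main}
Under Assumption~\ref{asm}, every MTL formula $\phi$ satisfies
$\bracket{\phi}\in\F\otimes\B([0,\infty))$, and $\bracket{\phi}(t)\in\F$ for
every $t\geq0$.
\end{thm}

\begin{proof}
We use induction on $\phi$. The set $\bracket{a}$ is the preimage of $B_a$ under
$(\omega,t)\mapsto X_t(\omega)$, so it is in $\M$. Negation and conjunction
correspond to complement and intersection, and Lemma~\ref{lem:until} covers the
until operator. Finally, $\bracket{\phi}(t)$ is the preimage of $\bracket{\phi}$
under the measurable map $\omega\mapsto(\omega,t)$.
\end{proof}

\section{Role of Completeness: Counterexample}\label{sec:counter}

Let $A\in\M$ be arbitrary. Consider the jointly measurable real-valued process
$X_t(\omega):=\1_A(\omega,t)$ and an atomic proposition $a$ with $B_a=\{1\}$.
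With $\top:=\lnot(a\wedge\lnot a)$, we have
\[
  \bracket{\top\U_{[0,\infty)}a}(0)=\pi(A).
\]
So Lemma~\ref{lem:proj} is a special case of Theorem~\ref{thm:main}, as claimed
in the introduction.

By a theorem of Souslin, there is a Borel set $A\subset[0,1]^2$ whose projection
to the first coordinate is not Borel (see~\cite[Section~14]{Kec95}). Take this
$A$, and take $\Omega=[0,1]$ with its Borel sets and Lebesgue measure. Then the
set displayed above is not an event. Hence Theorem~\ref{thm:main} becomes false
if completeness is deleted from Assumption~\ref{asm}.

\section{Conclusion}

For jointly measurable processes on complete probability spaces, we have derived
the measurability of all continuous-time MTL formulas from elementary measure
theory. The probability measure is used only in Lemma~\ref{lem:proj}, and the
temporal part of the argument consists of the identities \eqref{eq:reach} and
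\eqref{eq:until}. The results of~\cite{IYK24} on time discretization are a
separate matter, which we have not addressed.

\end{document}
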